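\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{\Alph{lemma}}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\bb}[1]{\boldsymbol{#1}}
\newcommand{\rd}{\mathrm{d}}

\title{A short proof of the normal approximation\\ of negative multinomial experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note gives a short proof of the bounds of Genest and Ouimet on the Hellinger distance between the jittered negative multinomial distribution and its normal approximation, and on the Le\,Cam distance between the associated experiments. Both distributions are mixtures of product measures over a single real variable. The chain rule for relative entropy therefore reduces the problem to two elementary univariate inequalities. No local limit theorem, truncation, or tail estimate is needed. The resulting bounds are sharper than the original ones, have explicit constants, and hold for all parameter values.

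\medskip
\noindent\textbf{Keywords:} Comparison of experiments, gamma--Poisson mixture, Hellinger distance, Le\,Cam distance, negative multinomial distribution, relative entropy.
\end{abstract}

\section{Introduction}\label{sec:1}

Fix an integer $d\ge 1$ and positive numbers $p_0,\ldots,p_d$ that add up to $1$. Write $\bb{p}=(p_1,\ldots,p_d)$, and let $\bb{\varrho}$ be the column vector of odds $\varrho_i=p_i/p_0$. For any real $r>0$, the negative multinomial distribution $\PP_{r,\bb{p}}$ assigns to $\bb{k}\in\N_0^d=\{0,1,\ldots\}^d$ the mass
\begin{equation}\label{eq:pmf}
P_{r,\bb{p}}(\bb{k})=\frac{\Gamma(r+\|\bb{k}\|_1)}{\Gamma(r)}\,p_0^{\,r+\|\bb{k}\|_1}\prod_{i=1}^d\frac{\varrho_i^{k_i}}{k_i!},
\end{equation}
where $\|\bb{k}\|_1=k_1+\cdots+k_d$. When $r$ is an integer, this is the law of the counts of types $1,\ldots,d$ in independent trials stopped at the $r$th occurrence of type $0$. Its mean is $r\bb{\varrho}$ and its covariance matrix is $r\Sigma$, with $\Sigma=\mathrm{diag}(\bb{\varrho})+\bb{\varrho}\bb{\varrho}^{\top}$; see \cite{SYS}. Its natural approximation for large $r$ is thus the normal law $\QQ_{r,\bb{p}}=\mathcal{N}_d(r\bb{\varrho},r\Sigma)$.

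To compare these two laws, let $\widetilde{\PP}_{r,\bb{p}}$ be the distribution of the jittered vector $\bb{X}=\bb{K}+\bb{U}$, where $\bb{K}\sim\PP_{r,\bb{p}}$ and $\bb{U}$ is independent of $\bb{K}$ and uniform on $(-1/2,1/2)^d$. Genest and Ouimet \cite[Proposition~2]{GO} obtained the following bound on the Hellinger distance, in which $C$ is a universal constant:
\begin{equation}\label{eq:GO}
\HH(\widetilde{\PP}_{r,\bb{p}},\QQ_{r,\bb{p}})\le\frac{C}{\sqrt{rp_0}}\,\Biggl(d^2+\sum_{i=1}^d\frac1{p_i}\Biggr)^{1/2}\le\frac{2Cd}{\sqrt r\,\min(p_0,\ldots,p_d)}.
\end{equation}
They deduced from it that the negative multinomial and normal experiments are asymptotically equivalent. Their proof expands the logarithm of \eqref{eq:pmf} on a central region, integrates the expansion by means of truncated moments, and controls the remaining region with a concentration inequality. Local expansions had served the same purpose for the multinomial, Poisson, and negative binomial laws \cite{Omult,Opois,Onb}.

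The purpose of this note is to prove \eqref{eq:GO} without any such expansion. The starting point is the representation of \eqref{eq:pmf} as a gamma mixture of independent Poisson laws, which goes back to Bates and Neyman \cite{BN}. The form of $\Sigma$ shows that $\QQ_{r,\bb{p}}$ is likewise a normal mixture of independent normal laws. It is then enough to compare the two mixing variables and, given their value, one coordinate at a time.

Several of the ingredients are borrowed. Jittering, rounding, and reduction to univariate conditional laws were used by Carter \cite{Carter} and Brown et al.\ \cite{BCLZ}. Ray and Schmidt-Hieber \cite[Section~4.4]{RSH} estimated the relative entropy of a jittered Poisson variable with respect to a normal law through an asymptotic expansion of the Poisson entropy. Adell, Lekuona, and Yu \cite{ALY} bounded that entropy using odd-degree Taylor polynomials of $x\ln x$, an integral representation, and its known behavior at infinity. Lemma~\ref{lem:B} below follows the computation in \cite{RSH}, but applies the Taylor device directly to $\ln\Gamma$, so that no previous result on the Poisson entropy is required.

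Section~\ref{sec:2} contains the statements, and Section~\ref{sec:3} compares them with \cite{GO}. The proofs are given in Appendix~A, and the two univariate inequalities are established in Appendix~B.

For laws $\mu$ and $\nu$ with densities $f$ and $g$, the total variation norm, Hellinger distance, and relative entropy are defined by
\[
\|\mu-\nu\|=\int|f-g|,\qquad \HH^2(\mu,\nu)=\int\bigl(\sqrt f-\sqrt g\,\bigr)^2,\qquad \DD(\mu\,\|\,\nu)=\int f\ln(f/g).
\]
They satisfy the standard inequalities \cite[Section~2.4]{Tsybakov}
\begin{equation}\label{eq:metrics}
\|\mu-\nu\|\le 2\,\HH(\mu,\nu),\qquad \HH^2(\mu,\nu)\le\min\{2,\DD(\mu\,\|\,\nu)\}.
\end{equation}
A random vector appearing as an argument of $\DD$ stands for its law.

\section{Main results}\label{sec:2}

The central result is expressed in terms of the quantity
\[
M_{\bb{p}}=\sum_{i=1}^d\Bigl(1+\frac1{\varrho_i}\Bigr)=\sum_{i=1}^d\frac{p_0+p_i}{p_i},\qquad\text{which satisfies}\qquad 1\le M_{\bb{p}}\le\sum_{i=1}^d\frac1{p_i}.
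\]

\begin{proposition}\label{prop:1}
For all $d$ and $\bb{p}$ as above, one has
\[
\DD(\widetilde{\PP}_{r,\bb{p}}\,\|\,\QQ_{r,\bb{p}})\le\frac{M_{\bb{p}}}{r-1}\quad\text{if } r>1,
\qquad
\HH(\widetilde{\PP}_{r,\bb{p}},\QQ_{r,\bb{p}})\le\sqrt{\frac{3M_{\bb{p}}}{r}}\quad\text{if } r>0.
\]
In particular, \eqref{eq:GO} holds with $C=\sqrt3$ for every real $r>0$.
\end{proposition}

\begin{remark}
Both the factor $p_0^{-1/2}$ and the term $d^2$ can thus be removed from the first bound in \eqref{eq:GO}. When $p_0=\cdots=p_d$, that bound is of order $\sqrt{d^3/r}$, whereas Proposition~\ref{prop:1} gives $\sqrt{6d/r}$.
\end{remark}

Now let $0<b\le 1/(d+1)$, and let $\Theta_b$ be the set of vectors $\bb{p}$ for which $\min(p_0,\ldots,p_d)\ge b$; this set is empty for larger $b$. Consider the experiments $\mathscr{P}=\{\PP_{r,\bb{p}}:\bb{p}\in\Theta_b\}$ and $\mathscr{Q}=\{\QQ_{r,\bb{p}}:\bb{p}\in\Theta_b\}$. Their Le\,Cam distance is
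\begin{equation}\label{eq:lecam}
\Delta(\mathscr{P},\mathscr{Q})=\max\Bigl\{\inf_{T_1}\sup_{\bb{p}\in\Theta_b}\|T_1\PP_{r,\bb{p}}-\QQ_{r,\bb{p}}\|,\ \inf_{T_2}\sup_{\bb{p}\in\Theta_b}\|\PP_{r,\bb{p}}-T_2\QQ_{r,\bb{p}}\|\Bigr\},
\end{equation}
where $T_1$ ranges over the Markov kernels from $\N_0^d$ to $\R^d$, and $T_2$ over those from $\R^d$ to $\N_0^d$. The next result implies the bound $C_b\,d/\sqrt r$ of \cite[Proposition~3]{GO}, with $C_b=\sqrt{12/b}$.

\begin{proposition}\label{prop:2}
For every real $r>0$, one has $\Delta(\mathscr{P},\mathscr{Q})\le\sqrt{12\,d/(br)}$.
\end{proposition}

The local expansion of \cite[Proposition~1]{GO} plays no part in these two results. As it is of separate interest, it is recovered as well, with its multiple sums written as powers. Let $\phi_\Sigma$ be the density of $\mathcal{N}_d(\bb{0},\Sigma)$ and, for $\bb{k}\in\N_0^d$, set $\bb{\delta}=(\bb{k}-r\bb{\varrho})/\sqrt r$ and $\sigma=\delta_1+\cdots+\delta_d$.

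\begin{proposition}\label{prop:3}
Fix $\gamma>0$. As $r\to\infty$, uniformly over the vectors $\bb{k}\in\N_0^d$ such that $|\delta_1|/\varrho_1,\ldots,|\delta_d|/\varrho_d$ and $p_0|\sigma|$ are all at most $\gamma r^{1/6}$, one has
\[
\ln\biggl\{\frac{P_{r,\bb{p}}(\bb{k})}{r^{-d/2}\phi_\Sigma(\bb{\delta})}\biggr\}=\frac{F}{\sqrt r}+\frac{S}{r}+\OO_{d,\bb{p},\gamma}\biggl(\frac{1+\|\bb{\delta}\|_1^5}{r^{3/2}}\biggr),
\]
where the implied constant depends only on the subscripts, and
\begin{align*}
F&=-\frac12\Biggl(\sum_{i=1}^d\frac{\delta_i}{\varrho_i}+p_0\sigma\Biggr)+\frac16\Biggl(\sum_{i=1}^d\frac{\delta_i^3}{\varrho_i^2}-p_0^2\sigma^3\Biggr),\\
S&=\frac1{12}\Biggl(p_0-1-\sum_{i=1}^d\frac1{\varrho_i}\Biggr)+\frac14\Biggl(\sum_{i=1}^d\frac{\delta_i^2}{\varrho_i^2}+p_0^2\sigma^2\Biggr)-\frac1{12}\Biggl(\sum_{i=1}^d\frac{\delta_i^4}{\varrho_i^3}-p_0^3\sigma^4\Biggr).
\end{align*}
\end{proposition}

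\section{Discussion}\label{sec:3}

Two features account for the brevity of the proof of Proposition~\ref{prop:1}. First, conditioning removes the dependence between coordinates, so that neither $\Sigma^{-1}$ nor any mixed moment of $\bb{K}$ is needed. Second, conditioning also removes the factor $\Gamma(r+\|\bb{k}\|_1)$ from \eqref{eq:pmf}. The remaining log-factorials all enter with the same sign, and only a lower bound on them is required. A cubic Taylor polynomial supplies one on the whole support, which leaves no remainder to integrate and no exceptional set to control. Apart from basic properties of relative entropy, the argument uses only low-order Poisson and gamma moments and three textbook facts about $\Gamma$.

One further statement in \cite{GO} is not recovered here. Corollary~1 of that paper asserts that the bound $C_b\,d/\sqrt r$ persists when $\QQ_{r,\bb{p}}$ is replaced by $\mathcal{N}_d\{r\bb{\varrho},r\,\mathrm{diag}(\bb{\varrho})\}$ or by $\mathcal{N}_d(\sqrt{r\bb{\varrho}},I_d/4)$. Under the usual definition \eqref{eq:lecam}, this cannot hold. To see why, take $d=1$ and $b<1/2$, and consider the odds $\varrho=1$ and $\varrho=1+r^{-1/2}$, both of which correspond to points of $\Theta_b$ when $r$ is large. Let $\Phi$ be the standard normal distribution function. In the experiment $\mathscr{Q}$, the total variation norm of the difference between the two laws tends to
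\[
\|\mathcal{N}(0,2)-\mathcal{N}(1,2)\|=4\Phi(1/\sqrt8)-2.
\]
By Proposition~\ref{prop:2}, the limit is the same in $\mathscr{P}$. In either modified experiment, however, it equals $\|\mathcal{N}(0,1)-\mathcal{N}(1,1)\|=4\Phi(1/2)-2$. Markov kernels contract total variation, so the Le\,Cam distance from $\mathscr{P}$ to either modified experiment has lower limit at least $2\{\Phi(1/2)-\Phi(1/\sqrt8)\}>0$. The term $\bb{\varrho}\bb{\varrho}^{\top}$ in $\Sigma$, which comes from the mixing variable, must therefore be retained.

\section*{Appendix A: Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
Suppose first that $r>1$, and let $G$ have the gamma density $t^{r-1}e^{-t}/\Gamma(r)$ on $(0,\infty)$. Because $1+\varrho_1+\cdots+\varrho_d=1/p_0$, one has
\[
\int_0^\infty\frac{t^{r-1}e^{-t}}{\Gamma(r)}\prod_{i=1}^d\frac{e^{-t\varrho_i}(t\varrho_i)^{k_i}}{k_i!}\,\rd t=P_{r,\bb{p}}(\bb{k}).
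\]
One may thus assume that, given $G=t$, the variables $K_i$ are independent and Poisson with means $t\varrho_i$, and that $\bb{U}$ is independent of $(G,\bb{K})$.

Similarly, let $W\sim\mathcal{N}(r,r)$ and, given $W=t$, let $Y_1,\ldots,Y_d$ be independent with $Y_i\sim\mathcal{N}(t\varrho_i,r\varrho_i)$. Then $\bb{Y}$ is the sum of $W\bb{\varrho}$ and an independent $\mathcal{N}_d\{\bb{0},r\,\mathrm{diag}(\bb{\varrho})\}$ vector, and hence $\bb{Y}\sim\QQ_{r,\bb{p}}$.

Recall the chain rule: the relative entropy of two joint laws equals that of their first marginals plus the expected relative entropy of the conditional laws \cite[Chapter~2]{PW}. In particular, $\DD$ is additive over products and does not increase on passing to marginals. Write $J(\lambda,v)$ for the relative entropy of a jittered Poisson variable of mean $\lambda$ with respect to $\mathcal{N}(\lambda,v)$. Then
\[
\DD(\bb{X}\,\|\,\bb{Y})\le\DD\{(G,\bb{X})\,\|\,(W,\bb{Y})\}=\DD(G\,\|\,W)+\sum_{i=1}^d\EE\{J(G\varrho_i,r\varrho_i)\}.
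\]
Apply Lemmas~\ref{lem:A} and~\ref{lem:B}. As $\EE(G)=r$ and $\EE(1/G)=1/(r-1)$, one finds
\[
\DD(\bb{X}\,\|\,\bb{Y})\le\frac1{2r}+\sum_{i=1}^d\biggl\{\frac1{2(r-1)}+\frac{2}{3(r-1)\varrho_i}+\frac1{24r\varrho_i}\biggr\}\le\frac{M_{\bb{p}}}{r-1}.
\]
This is the first claim. For the second, write $\HH=\HH(\widetilde{\PP}_{r,\bb{p}},\QQ_{r,\bb{p}})$. By \eqref{eq:metrics}, one has $(r-1)\HH^2\le M_{\bb{p}}$ when $r>1$, and this inequality is trivial when $r\le1$. Adding $\HH^2\le2$ gives $r\HH^2\le M_{\bb{p}}+2\le3M_{\bb{p}}$ for all $r>0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:2}]
As in \cite{Carter,GO}, let $T_1$ add the noise $\bb{U}$, and let $T_2$ round each coordinate to the nearest nonnegative integer, with ties rounded down. Neither kernel depends on $\bb{p}$. One has $T_1\PP_{r,\bb{p}}=\widetilde{\PP}_{r,\bb{p}}$ and $T_2\widetilde{\PP}_{r,\bb{p}}=\PP_{r,\bb{p}}$. Because $T_2$ contracts total variation, both norms in \eqref{eq:lecam} are at most $\|\widetilde{\PP}_{r,\bb{p}}-\QQ_{r,\bb{p}}\|$. By \eqref{eq:metrics} and Proposition~\ref{prop:1}, this is at most $\sqrt{12M_{\bb{p}}/r}$, and $M_{\bb{p}}\le d/b$ on $\Theta_b$.
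\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:3}]
The tools are Stirling's and Taylor's formulas, as in \cite{GO}, but a single univariate expansion suffices. Set $q_\lambda(x)=e^{-\lambda}\lambda^x/\Gamma(x+1)$ and $s=r+\|\bb{k}\|_1=r/p_0+\sqrt r\,\sigma$. Then \eqref{eq:pmf} reads
\begin{equation}\label{eq:factor}
P_{r,\bb{p}}(\bb{k})=\frac rs\,\frac{q_r(r)}{q_{r/p_0}(s)}\prod_{i=1}^dq_{r\varrho_i}(k_i).
\end{equation}
Stirling's series \cite[6.1.41]{AS} states that $\ln\Gamma(x+1)=x\ln x-x+\frac12\ln(2\pi x)+1/(12x)+\OO(x^{-3})$. Hence, uniformly in $|u|\le1/2$, as $\lambda\to\infty$,
\[
\ln\bigl\{\sqrt{2\pi\lambda}\,q_\lambda(\lambda+\lambda u)\bigr\}=\lambda u-\Bigl(\lambda+\lambda u+\frac12\Bigr)\ln(1+u)-\frac1{12\lambda(1+u)}+\OO(\lambda^{-3}).
\]
Fix $a>0$, put $\lambda=ra$ and $u=y/(a\sqrt r)$, and expand in $u$. The right-hand side becomes
\[
-\frac{y^2}{2a}+\frac1{\sqrt r}\Bigl(\frac{y^3}{6a^2}-\frac y{2a}\Bigr)+\frac1r\Bigl(\frac{y^2}{4a^2}-\frac{y^4}{12a^3}-\frac1{12a}\Bigr),
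\]
up to an error $\OO(\lambda|u|^5+|u|^3+|u|/\lambda+\lambda^{-3})=\OO_a\{r^{-3/2}(1+|y|^5)\}$.

Use this in \eqref{eq:factor} with $(a,y)=(1,0)$, $(1/p_0,\sigma)$, and $(\varrho_i,\delta_i)$. In each case $|u|\le\gamma r^{-1/3}\le1/2$ for large $r$. The remaining factor contributes
\[
\ln(r/s)=\ln p_0-\frac{p_0\sigma}{\sqrt r}+\frac{p_0^2\sigma^2}{2r}+\OO(r^{-3/2}|\sigma|^3).
\]
As $\det\Sigma=\varrho_1\cdots\varrho_d/p_0$ and $\bb{\delta}^{\top}\Sigma^{-1}\bb{\delta}=\sum_i\delta_i^2/\varrho_i-p_0\sigma^2$, the logarithmic constants and the leading quadratic terms add up to $\ln\{r^{-d/2}\phi_\Sigma(\bb{\delta})\}$. The coefficients of $r^{-1/2}$ and $r^{-1}$ add up to $F$ and $S$, respectively.
\end{proof}

\section*{Appendix B: Entropy estimates}

Let $\psi=\Gamma'/\Gamma$. The two lemmas below rely on the following classical facts, valid for all $x>0$; see \cite[6.1.38, 6.3.21, 6.4.10]{AS}:
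\begin{gather}
\ln\Gamma(x+1)\ge x\ln x-x+\tfrac12\ln(2\pi x),\label{eq:stirling}\\
\psi(x)\le\ln x-\frac1{2x},\label{eq:digamma}\\
\psi'(x+1)=\sum_{n=1}^\infty\frac1{(x+n)^2}.\label{eq:trigamma}
\end{gather}
The first lemma compares the two mixing variables.

\begin{lemma}\label{lem:A}
If $G$ is gamma with shape $r\ge1$ and unit scale, then $\DD\{G\,\|\,\mathcal{N}(r,r)\}\le1/(2r)$.
\end{lemma}

\begin{proof}
The variable $G$ has mean and variance $r$, and $\EE(\ln G)=\psi(r)$. The relative entropy therefore equals
\[
(r-1)\psi(r)-r-\ln\Gamma(r)+\tfrac12\ln(2\pi r)+\tfrac12.
\]
By \eqref{eq:stirling} and the relation $\Gamma(r)=\Gamma(r+1)/r$, this is at most $(r-1)\{\psi(r)-\ln r\}+1/2$. By \eqref{eq:digamma}, the latter is at most $1/(2r)$.
\end{proof}

The second lemma compares the conditional laws of one coordinate.

\begin{lemma}\label{lem:B}
Let $N$ be Poisson with mean $\lambda>0$, and let $U$ be independent of $N$ and uniform on $(-1/2,1/2)$. For every $v>0$, one has
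\[
J(\lambda,v)=\DD\{N+U\,\|\,\mathcal{N}(\lambda,v)\}\le\frac12\Bigl(\frac v\lambda+\frac\lambda v-2\Bigr)+\frac2{3\lambda}+\frac1{24v}.
\]
\end{lemma}

\begin{proof}
Let $h(x)=\ln\Gamma(x+1)$. Differentiating \eqref{eq:trigamma} and comparing sums with integrals, one gets $h^{(4)}>0$ and
\[
h''(\lambda)\ge\int_1^\infty\frac{\rd t}{(\lambda+t)^2}=\frac1{\lambda+1}\ge\frac1\lambda-\frac1{\lambda^2},\qquad
h'''(\lambda)\ge-\int_0^\infty\frac{2\,\rd t}{(\lambda+t)^3}=-\frac1{\lambda^2}.
\]
Because $h^{(4)}>0$, the function $h$ dominates its cubic Taylor polynomial at $\lambda$ on all of $[0,\infty)$. The second and third central moments of $N$ both equal $\lambda$. Taking expectations and using \eqref{eq:stirling}, one obtains
\begin{equation}\label{eq:logfact}
\EE(\ln N!)\ge h(\lambda)+\frac\lambda2\,h''(\lambda)+\frac\lambda6\,h'''(\lambda)\ge\lambda\ln\lambda-\lambda+\frac12\ln(2\pi\lambda)+\frac12-\frac2{3\lambda}.
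\end{equation}
The variable $N+U$ has mean $\lambda$ and variance $\lambda+1/12$, and its density at the point $N+U$ is $e^{-\lambda}\lambda^N/N!$. Consequently, by \eqref{eq:logfact},
\begin{align*}
J(\lambda,v)&=\lambda\ln\lambda-\lambda-\EE(\ln N!)+\frac12\ln(2\pi v)+\frac{\lambda+1/12}{2v}\\
&\le\frac12\Bigl(\ln\frac v\lambda+\frac\lambda v-1\Bigr)+\frac2{3\lambda}+\frac1{24v}.
\end{align*}
The inequality $\ln(v/\lambda)\le v/\lambda-1$ completes the argument.
\end{proof}

\begin{thebibliography}{99}

\bibitem{SYS}
Sibuya M, Yoshimura I, Shimizu R. Negative multinomial distribution. \emph{Ann Inst Statist Math} 1964;16:409--426.

\bibitem{GO}
Genest C, Ouimet F. Asymptotic comparison of negative multinomial and multivariate normal experiments. arXiv:2308.03100, 2023. Statements are cited from the arXiv text.

\bibitem{Omult}
Ouimet F. A precise local limit theorem for the multinomial distribution and some applications. \emph{J Statist Plann Inference} 2021;215:218--233. arXiv:2001.08512.

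\bibitem{Opois}
Ouimet F. On the Le Cam distance between Poisson and Gaussian experiments and the asymptotic properties of Szasz estimators. \emph{J Math Anal Appl} 2021;499:125033. arXiv:2010.05146.

\bibitem{Onb}
Ouimet F. A refined continuity correction for the negative binomial distribution and asymptotics of the median. \emph{Metrika} 2023;86:827--849. arXiv:2103.08846.

\bibitem{BN}
Bates GE, Neyman J. Contributions to the theory of accident proneness. I. An optimistic model of the correlation between light and severe accidents. \emph{Univ California Publ Statist} 1952;1:215--253.

\bibitem{Carter}
Carter AV. Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann Statist} 2002;30:708--730.

\bibitem{BCLZ}
Brown LD, Carter AV, Low MG, Zhang C-H. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. \emph{Ann Statist} 2004;32:2074--2097.

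\bibitem{RSH}
Ray K, Schmidt-Hieber J. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. \emph{Math Stat Learn} 2018;1:101--170. arXiv:1608.01824.

\bibitem{ALY}
Adell JA, Lekuona A, Yu Y. Sharp bounds on the entropy of the Poisson law and related quantities. \emph{IEEE Trans Inform Theory} 2010;56:2299--2306. arXiv:1001.2897.

\bibitem{Tsybakov}
Tsybakov AB. \emph{Introduction to Nonparametric Estimation}. Springer, New York; 2009.

\bibitem{PW}
Polyanskiy Y, Wu Y. \emph{Information Theory: From Coding to Learning}. Cambridge University Press, Cambridge; 2025.

\bibitem{AS}
Abramowitz M, Stegun IA. \emph{Handbook of Mathematical Functions with Formulas, Graphs, and Mathematical Tables}. National Bureau of Standards, Washington, DC; 1964.

\end{thebibliography}

\end{document}
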